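\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\dB}{\mathrm{d}_{\mathrm{B}}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\se}{\mathbf{e}}
\newcommand{\sff}{\mathbf{f}}
\newcommand{\sg}{\mathbf{g}}
\allowdisplaybreaks

\begin{document}

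\title{Tomography of unitary dynamics with a finite hidden memory:\\ a near-quadratic gain from time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown unitary $U$ acts repeatedly on an accessible $d$-dimensional system and an inaccessible $r$-dimensional memory, which is reset to an unknown state between runs.
We ask how many queries are needed to learn a model that reproduces every adaptive $T$-step experiment to within Bures distance $\varepsilon$.
We assume nothing about mixing, controllability or observability. Queries are allotted to runs in advance, and computation is not counted.
Up to factors polynomial in $d$, $r$ and $\log(T/\varepsilon)$, we prove:
\begin{itemize}
\item With queries to $U$ alone, $T^2/\varepsilon^2$ queries are necessary and sufficient. One hidden qubit already destroys the Heisenberg scaling in $T$.
\item With queries to controlled $U$ and $U^\dag$, $T/\varepsilon^2$ queries are necessary and sufficient.
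\item With queries to $U$ and $U^\dag$ and no control, $T^{1+o(1)}/\varepsilon^2$ queries suffice for fixed $d$ and $r$.
\end{itemize}
Thus time reversal restores near-Heisenberg scaling for every closed finite memory.
For fixed $d$ and $r$, it also gives trace norm error $\varepsilon$ from $(T/\varepsilon)^{1+o(1)}$ queries when the memory is maximally mixed.
Likewise, the observable dynamics of a bounded Hamiltonian with a finite hidden bath can be learned in total evolution time $(T/\varepsilon^2)^{1+o(1)}$ with time reversal, whereas $\Omega(T^2/\varepsilon^2)$ is needed without it.
\end{abstract}

\section{Introduction}

The usual model of quantum channel tomography gives each use of the channel a fresh environment.
In many devices the environment persists. A qubit may be coupled to a few defects or nuclear spins that cannot be addressed, and these carry information from one use to the next.
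Such a device is a \emph{channel with memory}~\cite{KW05}.
We consider the closed, finite-dimensional case, where every use applies the same unitary $U$ to the system and the memory.
Errors now accumulate over time, so a model of the device should be judged by the number $T$ of steps for which it stays accurate.

The memoryless problem is well understood.
Haah, Kothari, O'Donnell, and Tang~\cite{HKOT23} showed that a $d$-dimensional unitary can be learned at the Heisenberg scaling, with $\Theta(d^2/\varepsilon)$ queries.
For input dimension $d_1$, output dimension $d_2$ and Kraus rank $r$, the bound $O(rd_1d_2/\varepsilon^2)$ is due to Mele and Bittel~\cite{MB25} and to Chen, Yu, and Zhang~\cite{CYZ25}.
The latter authors proved that parallel testers gain nothing from access to the environment. They deduced that the Heisenberg scaling survives when part of the output of a unitary is discarded.
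Subsequent work~\cite{CGO26,HLY26,CO26} showed that this boundary regime $rd_2=d_1$ is the only one with Heisenberg scaling, and found the optimal bounds in every regime.

Much less is known when the discarded part returns as an input.
Identifiability from exact data is studied in~\cite{BY12,OMTK15,RZ15}, and Gu\c{t}\u{a} and Kiukas~\cite{GK15} give an asymptotic theory for primitive quantum Markov chains.
Finite-sample guarantees are available under structural assumptions, such as generic translation-invariant interactions~\cite{CCH25} or robust recoverability of the memory from the observations~\cite{LHH26}.
The difficulty in general is that a part of the memory can be almost invisible in typical experiments and still dominate a carefully tuned one.
If the memory were accessible, we could learn $U$ to error $\varepsilon/T$ with $O(d^2r^2T/\varepsilon)$ queries~\cite{HKOT23}.
This linear dependence on $T$ is the Heisenberg scaling of the problem, and we ask whether it survives when the memory is hidden.

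\subsection{Our results}

A \emph{device} is a pair $\theta=(U,\sigma)$, where $U$ is a unitary on $\mathbb{C}^d\otimes\mathbb{C}^r$ and $\sigma$ is the state of the memory at the start of each \emph{run}.
Let $\Delta_T^{\to}$ be the largest Bures distance between the outputs of two devices in a circuit with $T$ queries to $U$. The circuit may use any ancilla and any feedback, but it cannot touch the memory.
The strategy norm distance~\cite{CDP08,Gut12} of the two $T$-step processes is at most $2\Delta_T^{\to}$.
Let $\Delta_T\geq\Delta_T^{\to}$ be the same quantity for circuits that may also query $U^\dag$.
Throughout, $d,r,T\geq 2$ and $0<\varepsilon\leq 1/3$. Learners succeed with probability at least $2/3$, and their queries are allotted to runs in advance.

\begin{theorem}[Tomography with time reversal, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} restated]\label{thm:intro-two}
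For every integer $m\geq 1$, an arbitrary device can be learned to within $\Delta_T$ error $\varepsilon$ using $\poly(d,r,m,\log(T/\varepsilon))/\varepsilon^2$ runs, each with
\[(drm)^{O(m)}\,T^{1+1/m}\log(1/\varepsilon)\]
queries to $U$ and $U^\dag$.
If the queries can be controlled, $\poly(d,r,\log(T/\varepsilon))\cdot T/\varepsilon^2$ queries suffice in total.
In both models, $\Omega(T/\varepsilon^2)$ queries are necessary.
\end{theorem}

For fixed dimensions, $m=\lceil\sqrt{\log T}\rceil$ gives $T^{1+o(1)}/\varepsilon^2$ uncontrolled queries, up to powers of $\log(1/\varepsilon)$.
The bounds involve no spectral gap or condition number, and the number of resets is only polylogarithmic in $T$.
The inverse cannot be dispensed with.

\begin{theorem}[Tomography without time reversal, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} restated]\label{thm:intro-forward}
With queries to $U$ alone, $\poly(d,r,\log(T/\varepsilon))\cdot T^2/\varepsilon^2$ queries suffice to learn an arbitrary device to within $\Delta_T^{\to}$ error $\varepsilon$.
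Moreover, $\Omega(T^2/\varepsilon^2)$ queries are necessary, even if $d=r=2$ and controlled $U$ is available.
\end{theorem}

These theorems show what becomes of the principle of~\cite{CYZ25} when the environment persists.
As far as the dependence on $T$ is concerned, access to the memory helps a forward learner quadratically, while it saves at most a factor $T^{o(1)}$ for a learner with time reversal.

For a memory at infinite temperature, the dependence on the error improves as well.

\begin{corollary}[Maximally mixed memory, Corollary~\ref{cor:mixed} restated]
Fix $d,r$ and suppose $\sigma=I/r$. Then $(T/\varepsilon)^{1+o(1)}$ queries to $U$ and $U^\dag$ suffice to predict the output of every $T$-query circuit to within trace norm error $\varepsilon$, and $\Omega(T/\varepsilon)$ are necessary.
\end{corollary}

\begin{corollary}[Hamiltonians with a hidden bath, Corollary~\ref{cor:ham} restated]
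Fix $d,r$, let the system and memory evolve under an unknown Hamiltonian $H$ with $\|H\|\leq 1$, and allow instantaneous gates on the system.
With access to $\pm H$, total evolution time $(T/\varepsilon^2)^{1+o(1)}$ suffices to predict every experiment of duration $T$ to within Bures distance $\varepsilon$.
With access to $H$ alone, time $\Omega(T^2/\varepsilon^2)$ is necessary.
\end{corollary}

All the upper bounds come from a dichotomy (Theorem~\ref{thm:split}): in any finite set of devices, either half are close to one device, or a single short circuit separates random pairs.
The difficulty is the order of quantifiers, since each distant pair may need its own circuit to be separated.
We show that if no single circuit works, then the superposition of all the devices has an almost invariant potential of low rank.
Low rank lets us restrict this potential to a random pair, where it controls all circuits at once.
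Time reversal lets us smooth the potential until it changes by only about $1/T$ per query.
Without controlled queries, the smoothing has to be carried out separately at $m$ time scales.

\subsection{Discussion}

Schuster et al.~\cite{SNC23} proposed time reversal as an aid to learning through a restricted probe.
Rigorous advantages of inverse queries appear in~\cite{CSM23,TW25,AYI26}, in settings where the dimension grows.
With full access to a $d$-dimensional unitary, its inverse can be implemented exactly using $O(d^2)$ forward queries~\cite{CML24}.
In contrast, Theorems~\ref{thm:intro-two} and~\ref{thm:intro-forward} give an unbounded separation for two qubits, one of them hidden.
The hard instance in Theorem~\ref{thm:intro-forward} is a weakly coupled defect of unknown frequency. The related search for a classical oscillating field is studied in~\cite{AMC25}.

Several of our tools are known.
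We describe circuits by semidefinite constraints as in~\cite{BSS03,GW07}.
The potentials resemble multiplicative adversary matrices~\cite{Spa08}, and we turn dual solutions into circuits with the catalyst idea of Belovs and Yolcu~\cite{BelY23}.
We also use optimal design~\cite{KW60}, and the analytic averaging in the forward lower bound goes back to Lloyd~\cite{Llo69}.
The local test~\cite{CWZ24,CYZ25} reduces the statistical step to pure states, as purification does for state tomography in~\cite{PSTW25}.

\subsubsection{Open questions}

Our dependence on $d$ and $r$ is not optimized, and we do not give time-efficient implementations.
It is also open whether the factor $T^{o(1)}$ for uncontrolled queries can be replaced by a power of $\log T$.

\section{Preliminaries}

\subsection{Notation}

We write $\preceq$ for the L\"owner order and $\|\cdot\|$ for the operator norm, and we omit identity tensor factors.
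The Bures distance is $\dB(\rho,\rho')=(2-2\|\sqrt{\rho}\sqrt{\rho'}\|_1)^{1/2}$.
It is a metric, its square is jointly convex, and $\dB^2\leq\|\rho-\rho'\|_1\leq 2\dB$.
If $\psi,\psi'$ purify $\rho,\rho'$, Uhlmann's theorem gives $\dB(\rho,\rho')=\min_J\|\psi-J\psi'\|$, where $J$ ranges over unitaries on the purifying space (see~\cite{Wat18}).

For positive definite $P,P'$, the \emph{Thompson distance} $\dist(P,P')$ is the least $t\geq 0$ with $e^{-t}P\preceq P'\preceq e^tP$.
It is a metric, invariant under unitary conjugation and under inversion.

\subsection{Devices, circuits and learners}

Let $\mathrm{S}\cong\mathbb{C}^d$ be the system and $\mathrm{E}\cong\mathbb{C}^r$ the memory. We purify the memory with a copy $\mathrm{E}'$ and set
\[\calK=\mathrm{S}\otimes\mathrm{E}\otimes\mathrm{E}',\qquad D=\dim\calK=dr^2.\]
For a device $\theta=(U,\sigma)$, let $V_\theta=U\otimes I_{\mathrm{E}'}$ and $\Omega_\theta=\ket{0}_{\mathrm{S}}\otimes\sum_i\sqrt{\sigma}\ket{i}\otimes\ket{i}$.

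\begin{definition}[Circuits]
A \emph{schedule} is a string $\se=(e_1,\ldots,e_n)\in\{\pm1\}^n$. A \emph{circuit} $w$ with this schedule consists of a finite-dimensional ancilla $\mathrm{R}$ and unitary \emph{gates} $A_0,\ldots,A_n$ on $\mathrm{R}\otimes\mathrm{S}$. It applies
\[w(V)=A_nV^{e_n}\cdots A_1V^{e_1}A_0.\]
Its \emph{output} $\rho_w(\theta)$ is the marginal of $w(V_\theta)(\ket{0}_{\mathrm{R}}\otimes\Omega_\theta)$ on $\mathrm{R}$. We define
\[\Delta_T(\theta,\theta')=\sup_{w:\ n\leq T}\dB(\rho_w(\theta),\rho_w(\theta')),\]
and define $\Delta_T^{\to}$ by allowing only \emph{forward} circuits, those with all $e_j=1$.
\end{definition}

Outputs have rank at most $D$. Discarding $\mathrm{S}$ loses nothing, because the last gate can swap it into $\mathrm{R}$.

A \emph{learner} performs several runs, each with a fresh memory in the state $\sigma$.
It may keep quantum information between runs and adapt its gates and query directions to earlier outcomes.
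Each query is allotted to a run in advance, and is counted even if it is left unused.
In the \emph{forward} model it queries $U$, and in the \emph{two-way} model it queries $U$ and $U^\dag$.
The \emph{controlled} model is the two-way model with $U$ replaced by $\ketbra{0}{0}\otimes I+\ketbra{1}{1}\otimes U$.
There we regard the control qubit as part of $\mathrm{S}$, which doubles $d$ and can only increase $\Delta_T$.

\subsection{Formalism of circuits on a set of devices}

For a finite nonempty set $\Theta$ of devices, define
\[\calK_\Theta=\mathbb{C}^\Theta\otimes\calK,\qquad \bV=\sum_\theta\ketbra{\theta}{\theta}\otimes V_\theta,\qquad \bO=|\Theta|^{-1/2}\sum_\theta\ket{\theta}\otimes\Omega_\theta,\qquad\omega_0=\ketbra{\bO}{\bO}.\]

\begin{definition}[Transitions]\label{def:trans}
For positive semidefinite $a,b$ on $\calK_\Theta$, write $a\xrightarrow{\se}b$ if there are $c_1,\ldots,c_{n+1}\succeq0$ with
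\[\tr_{\mathrm{S}}c_1=\tr_{\mathrm{S}}a,\qquad \tr_{\mathrm{S}}c_{j+1}=\tr_{\mathrm{S}}(\bV^{e_j}c_j\bV^{-e_j})\quad(1\leq j\leq n),\qquad c_{n+1}=b.\]
\end{definition}

Two vectors in $\mathrm{R}\otimes\calK_\Theta$ differ by a gate exactly when they agree after tracing out $\mathrm{R}\otimes\mathrm{S}$.
Hence $a\xrightarrow{\se}b$ if and only if $w(\bV)$ maps a purification of $a$ to a purification of $b$ for some circuit $w$ with schedule $\se$.
The initial purification can be prescribed, provided $\dim\mathrm{R}\geq\dim\calK_\Theta$.

The transitions with a given schedule preserve the trace and form a closed convex cone. They compose under concatenation of schedules.
Let $\overline{\se}=(-e_n,\ldots,-e_1)$, so that $a\xrightarrow{\se}b$ if and only if $b\xrightarrow{\overline{\se}}a$.
We call $\sff$ an \emph{echo} if $\overline{\sff}=\sff$. For example, $\se\overline{\se}$ and its powers are echoes.
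The entries of an echo sum to zero, so identity gates give $c\xrightarrow{\sff}c$ for all $c\succeq0$. Therefore
\begin{equation}\label{eq:idle}
a\xrightarrow{\sff}b\quad\Longrightarrow\quad xa+c\xrightarrow{\sff}xb+c\qquad(x\geq0,\ c\succeq0).
\end{equation}

For a positive definite $P$ on $\calK_\Theta$, define its \emph{displacement}
\[\lambda_{\se}(P)=\sup_w\dist\big(P,\,w(\bV)^\dag P\,w(\bV)\big),\]
where $w$ ranges over circuits with schedule $\se$.
Equivalently, it is the least $t$ such that $e^{-t}\tr Pa\leq\tr Pb\leq e^t\tr Pa$ whenever $a\xrightarrow{\se}b$.

\section{Splitting a set of devices}

This section states and proves the dichotomy and its consequences.

\begin{theorem}\label{thm:split}
There is a constant $c>0$ such that the following holds for every integer $m\geq1$ and each row of the table.
\begin{center}
\begin{tabular}{l|c|c|c}
\textup{Model} & $\Delta$ & $L$ & $\mu$\\\hline
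\textup{forward} & $\Delta_T^{\to}$ & $T$ & $c\varepsilon^2/(D^2T)$\\
\textup{two-way} & $\Delta_T$ & $(drm)^{O(m)}T^{1+1/m}\log(1/\varepsilon)$ & $c\varepsilon^2/D^2$\\
\textup{controlled} & $\Delta_T$ & $\poly(d,r)\,T\log(1/\varepsilon)$ & $c\varepsilon^2/D^2$
\end{tabular}
\end{center}
Every finite nonempty set $\Theta$ of devices has at least one of these properties.
\begin{enumerate}
\item[(a)] Some $\theta_0\in\Theta$ satisfies $\Delta(\theta,\theta_0)\leq\varepsilon$ for at least half of all $\theta\in\Theta$.
\item[(b)] Some circuit $w$ of the model, with at most $L$ queries, satisfies $\E\dB(\rho_w(\theta),\rho_w(\theta'))^2>\mu$ for independent uniform $\theta,\theta'\in\Theta$.
\end{enumerate}
\end{theorem}

Applying this theorem repeatedly gives a learner.

\begin{theorem}\label{thm:learn}
Take $\Delta,L,\mu$ from any row of Theorem~\ref{thm:split}, and suppose the unknown device $\theta$ lies in a known class $\mathcal{M}$.
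A learner in the corresponding model can use $\poly(d,r,\log(L/\mu))/\mu$ runs of $O(L)$ queries each to output $\widehat{\theta}\in\mathcal{M}$ such that $\Delta(\widehat{\theta},\theta)\leq\varepsilon$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
We achieve error $402\varepsilon$ for $\varepsilon\leq1/402$, which suffices after rescaling. We may assume $L\geq T$.
In a circuit with at most $L$ queries, the outputs of $(U,\sigma)$ and $(U',\sigma')$ have Bures distance at most $L\|U-U'\|+\|\sqrt\sigma-\sqrt{\sigma'}\|_2$.
So there is a net $\Theta_0\subseteq\mathcal{M}$ of size $N$, with $\log N=O(d^2r^2\log(L/\mu))$, containing a point $\theta^*$ whose outputs in all these circuits are within $\sqrt{\mu}/200$ of the true ones.
Start with $\Theta=\Theta_0$ and repeat the following until $\Theta$ is empty.

If (a) holds, record $\theta_0$ as a \emph{candidate} and delete all devices within distance $\varepsilon$ of it.
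This happens at most $1+\log_2N$ times.

Otherwise take $w$ from (b), and put $\pi(\beta)=\Pr[\dB(\rho_w(\theta_1),\rho_w(\theta_2))>\beta]$ for independent uniform $\theta_1,\theta_2\in\Theta$.
We have $\mu<\mu/2+\sum_\beta\beta^2\pi(\beta)$, where $\beta^2$ runs over the numbers $2^j\mu/2<2$ with $j\geq0$.
Choose such a $\beta$ with
\begin{equation}\label{eq:scale}
\beta^2\pi(\beta)\geq\frac{\mu}{2\lceil\log_2(4/\mu)\rceil}.
\end{equation}
Run $w$ repeatedly and apply Lemma~\ref{lem:select}, with this $\beta$, to the list of outputs of $\Theta$.
Keep only the devices whose output is within $\beta/2$ of the selected one.
Their outputs are pairwise within $\beta$, so the fraction kept is at most $\sqrt{1-\pi(\beta)}\leq e^{-\pi(\beta)/2}$, and it is nonzero.
Hence $\sum\pi(\beta)\leq2\ln N$ over all such rounds. By~\eqref{eq:scale},
\begin{equation}\label{eq:total}
\sum\beta^{-2}=O\big(\mu^{-1}\log N\log(1/\mu)\big),
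\end{equation}
whatever the measurement outcomes are. Since $\beta^2<2$, this also bounds the number of rounds.

While $\theta^*\in\Theta$, the promise of Lemma~\ref{lem:select} holds, and $\theta^*$ is kept if the selection succeeds.
So $\theta^*$ is eventually deleted in case (a), and some candidate $\theta^\circ$ is within $2\varepsilon$ of the true device.

For each pair of candidates, choose a $T$-query circuit that attains at least half of their distance $\Delta$.
Apply Lemma~\ref{lem:select} to the candidates' outputs in this circuit with $\beta=200\varepsilon$.
Return any candidate whose output is within $100\varepsilon$ of the selected state in all these circuits. The candidate $\theta^\circ$ qualifies.
The returned device is within $400\varepsilon$ of $\theta^\circ$, and so within $402\varepsilon$ of the truth.

Finally, choose the failure probability of each selection so that a union bound gives $1/3$. The number of runs follows from~\eqref{eq:total} and Lemma~\ref{lem:select}.
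\end{proof}

\subsection{Tomography with and without time reversal}

Substituting the three rows into Theorem~\ref{thm:learn} gives the upper bounds.

\begin{corollary}\label{cor:upper}
An arbitrary device can be learned to within error $\varepsilon$ with the following resources.
\begin{enumerate}
\item Two-way model, distance $\Delta_T$, any $m\geq1$: $\poly(d,r,m,\log(T/\varepsilon))/\varepsilon^2$ runs, each with $(drm)^{O(m)}T^{1+1/m}\log(1/\varepsilon)$ queries.
\item Controlled model, distance $\Delta_T$: $\poly(d,r,\log(T/\varepsilon))\cdot T/\varepsilon^2$ queries.
\item Forward model, distance $\Delta_T^{\to}$: $\poly(d,r,\log(T/\varepsilon))\cdot T^2/\varepsilon^2$ queries.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:lower}
For all $d,r\geq2$, learning to within $\Delta_T^{\to}$ error $\varepsilon$ requires
\begin{enumerate}
\item at least $T^2/(81\varepsilon^2)$ queries to $U$, even if they are controlled;
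\item at least $T/(270\pi\varepsilon^2)$ queries to $U$ and $U^\dag$, even if they are controlled.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we compare the null device $U=I$ with devices at distance more than $2\varepsilon$ from it.
Purify the learner. It tells these cases apart with probability $2/3$, so its final vectors in the two cases have distance at least $1/3$.
Let $n$ be its number of queries.

\textbf{Item 1.} Let $\sigma=\ketbra00$, $g=3\varepsilon/T$, and $X=\ketbra{1,0}{0,1}+\ketbra{0,1}{1,0}$ on $\mathrm{S}\otimes\mathrm{E}$. For $z\in\mathbb{C}$ put
\[U_z=\big(I+(z-1)\ketbra11_{\mathrm{E}}\big)e^{igX}.\]
This is unitary for $|z|=1$. Start the system in $\ket1$ and multiply $\ket{1}_{\mathrm{S}}$ by $z$ after each query.
On the span of $\ket{1,0}$ and $\ket{0,1}$, each step acts as $ze^{igX}$.
After $T$ steps the system is in $\ket0$ with probability $\sin^2(gT)$, whereas under the null device it never is.
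So the distance is at least $2\sin(3\varepsilon/2)>2\varepsilon$.

The learner's final vector $\psi_z$ is a polynomial in $z$, because it never queries $U_z^\dag$.
For $z$ uniform on the unit circle, this gives $\E\psi_z=\psi_0$.
The operator $U_0$ preserves $\mathrm{S}\otimes\ket0_{\mathrm{E}}$ and acts there as a contraction within $1-\cos g\leq g^2/2$ of the identity.
Therefore $\|\psi_0-\psi_{\mathrm{null}}\|\leq ng^2/2$, and
\[\tfrac19\leq\E\|\psi_z-\psi_{\mathrm{null}}\|^2=2\operatorname{Re}\langle\psi_{\mathrm{null}},\psi_{\mathrm{null}}-\psi_0\rangle\leq ng^2.\]

\textbf{Item 2.} Let $\kappa=5\varepsilon^2$, $\sigma=(1-\kappa)\ketbra00+\kappa\ketbra11$, and $U=\exp(i\frac{\pi}{T}\ketbra{1,1}{1,1})$.
After $T$ queries, the system state $\ket+$ has become $\ket-$ with probability $\kappa$. So the distance from $(I,\sigma)$ is at least $\sqrt\kappa>2\varepsilon$.
Under either device, the projector $\ketbra11$ on any one memory commutes with all operations, so its expectation is always $\kappa$.
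A query to that memory therefore changes the inner product of the two purified vectors by at most $\pi\kappa/T$.
Thus $1/9\leq2n\pi\kappa/T$.
\end{proof}

For a maximally mixed memory, accuracy can be traded for a longer horizon.

\begin{corollary}\label{cor:mixed}
Fix $d,r$ and suppose $\sigma=I/r$. Using $(T/\varepsilon)^{1+o(1)}$ two-way queries, one can find $\widehat\theta$ such that $\|\rho_w(\widehat\theta)-\rho_w(\theta)\|_1\leq\varepsilon$ for all circuits $w$ with at most $T$ queries. This task requires $\Omega(T/\varepsilon)$ queries.
\end{corollary}

\begin{proof}
Suppose two devices $(U,I/r)$ and $(U',I/r)$ violate this bound for some $w$.
Then the probabilities of some projector $\Pi$ on $\mathrm{R}$ differ by more than $\varepsilon/2$.
For $U$, this probability is the mean of the squared singular values $s_1\geq\cdots\geq s_r$ of $\Pi w(U)(\ket{0}_{\mathrm{RS}}\otimes I_{\mathrm{E}})$, and likewise for $U'$.
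After possibly exchanging the devices, $s_i>s_i'+\varepsilon/4$ for some $i$.

Singular value discrimination~\cite{GSLW19} uses $w$ and $w^\dag$ a total of $O(\log(1/\delta)/(s_i-s_i'))$ times, together with gates that do not touch the memory.
It accepts a right singular vector with probability at least $1-\delta$ if its singular value is at least $s_i$, and at most $\delta$ if that value is at most $s_i'$.
Take $\delta=1/(8r)$. The state $I/r$ is the uniform mixture of the right singular vectors.
So the two acceptance probabilities are at least $i/r-\delta$ and at most $(i-1)/r+\delta$.
It follows that $\Delta_{T'}\geq3/(4r)$ for some $T'=O(T\log r/\varepsilon)$.
It therefore suffices to apply Theorem~\ref{thm:learn} to the devices with $\sigma=I/r$, with horizon $T'$ and error $1/(2r)$.

For the lower bound, a learner must distinguish $I$ from $\exp(3i\varepsilon\ketbra11_{\mathrm{S}}/T)$, and each query increases the distance between its two vectors by at most $3\varepsilon/T$.
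\end{proof}

In continuous time, an \emph{experiment of duration $T$} alternates gates with finitely many evolutions $e^{\mp iHt_j}$, where $\sum_jt_j\leq T$.

\begin{corollary}\label{cor:ham}
Fix $d,r$, and let $H$ on $\mathrm{S}\otimes\mathrm{E}$ with $\|H\|\leq1$ and $\sigma$ be unknown.
Using $\pm H$ for total time $(T/\varepsilon^2)^{1+o(1)}$, one can find $(\widehat H,\widehat\sigma)$ that reproduces every experiment of duration $T$ to within Bures distance $\varepsilon$.
Using $H$ alone, time $\Omega(T^2/\varepsilon^2)$ is necessary, even to reproduce only forward experiments.
\end{corollary}

\begin{proof}
Let $\tau=\varepsilon^2/(100T)$, and subdivide an experiment so that all $t_j\leq\tau$.
Independently replace each $e^{\mp iHt_j}$ by $e^{\mp iH\tau}$ with probability $t_j/\tau$, and by the identity otherwise.
By Taylor's formula, each replacement has diamond norm error at most $4t_j\tau$.
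By Chebyshev's inequality, more than $2T/\tau$ evolutions remain with probability at most $\tau/T$.
So for all $H$, the experiment is within trace norm $6T\tau$, and Bures distance $\varepsilon/4$, of a fixed mixture of circuits with at most $2T/\tau$ queries to $e^{\mp iH\tau}$.
By joint convexity it suffices to apply Theorem~\ref{thm:learn} to the devices $(e^{-iH\tau},\sigma)$, with horizon $\lceil2T/\tau\rceil$ and error $\varepsilon/2$. Each query takes time $\tau$.

For the lower bound, take $\sigma,g,X$ as in Item~1 of Theorem~\ref{thm:lower}, and let $H_\nu=\nu\ketbra11_{\mathrm{E}}+gX$.
Rapid phase gates put the system on resonance, so $H_\nu$ has distance more than $2\varepsilon$ from $H=0$.
Draw $\nu$ from the centered Cauchy distribution of width $\gamma=1/2$. With probability at least $1/2$ we have $\|H_\nu\|\leq1$.
The final vector $\psi_\nu$ is bounded and analytic for $\operatorname{Im}\nu\leq0$, so the Poisson formula gives $\E\psi_\nu=\psi_{-i\gamma}$.
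At $\nu=-i\gamma$, let $x$ be the norm of the component in which a given memory is in $\ket1$.
It satisfies $\dot x\leq g-\gamma x$ while that memory evolves and does not increase otherwise. Hence $x\leq g/\gamma$.
The overlap with the null vector thus changes at rate at most $g^2/\gamma$.
After total time $t$, we get $1/18\leq\E\|\psi_\nu-\psi_{\mathrm{null}}\|^2\leq2g^2t/\gamma$.
\end{proof}

\subsection{Construction of the potentials}

We now prove Theorem~\ref{thm:split}. From here on, probabilities and expectations refer to independent uniform $\theta,\theta'\in\Theta$, unless stated otherwise.

\begin{notation}[Restriction to a pair]
Define $\iota:\calK_\Theta\to\calK\oplus\calK$ by $\iota v=\sqrt{|\Theta|}\,(\bra{\theta}v\oplus\bra{\theta'}v)$, and let $V=V_\theta\oplus V_{\theta'}$.
The map $\iota$ commutes with gates, and
\[\iota\bV=V\iota,\qquad\iota\bO=\Omega_\theta\oplus\Omega_{\theta'},\qquad\E\iota^\dag\iota=2I.\]
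Fix a smooth compactly supported $\chi:\mathbb{R}\to\mathbb{R}$ with $\chi(x)=x$ on $[0,3]$, $0\leq\chi(x)\leq x$ on $[3,4]$, and $\chi=0$ on $[4,\infty)$. Put $\phi(x)=x-\chi(x)$.
For positive definite $P$ on $\calK_\Theta$, let
\[P^\iota=I+\iota\phi(P)\iota^\dag.\]
Call $P$ \emph{admissible} if at most $D$ of its eigenvalues exceed $3$. In that case $\phi(P)$ has rank at most $D$.
\end{notation}

We always have $0\preceq\phi(P)\preceq P\preceq\phi(P)+4I$.
Also, $(\bV P\bV^\dag)^\iota=VP^\iota V^\dag$, and $(WPW^\dag)^\iota=WP^\iota W^\dag$ for unitaries $W$ on $\mathrm{S}$.

\begin{notation}[Words]
An \emph{$n$-word} is an operator
\[u=(V^{-t_n}A_nV^{t_n})\cdots(V^{-t_1}A_1V^{t_1}),\]
where the $A_j$ are gates and the integers $t_j$ satisfy $t_1=0$ and $|t_{j+1}-t_j|\leq1$.
For positive definite $G$ on $\calK\oplus\calK$, let
\[N_n(G)=\min\Big\{1,\ \sup_{n\text{-words }u}\dist(G,u^\dag Gu)\Big\}.\]
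\end{notation}

A circuit with at most $T$ queries is a $(T+1)$-word followed by a power of $V$, and this power does not affect the output.
The quantity $N_n(G)$ is nondecreasing in $n$, and
\begin{equation}\label{eq:Nlip}
|N_n(G)-N_n(G')|\leq2\dist(G,G').
\end{equation}
The word in $N_n$ is chosen after the pair $(\theta,\theta')$, whereas the circuit in $\lambda_{\se}$ is common to all devices.

We first prove the theorem from the lemmas that follow it.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Suppose (b) fails, and let $\alpha=4\mu D$. Below we choose a schedule $\sg$ of length at most $L$.
Lemma~\ref{lem:subspace} then gives unitaries $J_\theta$ on $\calK$, with associated isometry $J=|\Theta|^{-1/2}\sum_\theta\ket\theta\otimes J_\theta$ and rank-$D$ projector $Q=JJ^\dag$, such that
\begin{equation}\label{eq:confined}
\tr[(I-Q)\omega]\leq\alpha\qquad\text{whenever }\omega_0\xrightarrow{\sg}\omega.
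\end{equation}
Define $M(v\oplus v')=J_\theta^\dag v-J_{\theta'}^\dag v'$.
Let $\psi,\psi'\in\mathrm{R}\otimes\calK$ be unit vectors with marginals $\rho,\rho'$ on $\mathrm{R}$, and put $\Psi=\psi\oplus\psi'$. For every positive definite $G$ on $\calK\oplus\calK$,
\begin{equation}\label{eq:key}
\dB(\rho,\rho')^2\leq\|M\Psi\|^2\leq\|MGM^\dag\|\,\langle\Psi,G^{-1}\Psi\rangle.
\end{equation}
We use this to show $\Pr[\Delta(\theta,\theta')\leq\varepsilon]\geq1/2$, which implies (a).

\textbf{Two-way and controlled models.}
Take the echo $\sff$, the good pairs and the number $K$ from Lemma~\ref{lem:uniform}.
Put $p=1/(20K)$, let $n$ be least with $(1+p)^n\geq1+1/\alpha$, and set $\sg=\sff^n$.
Since $n=O(K\log(D/\varepsilon))$, this schedule has the stated length.
Let $Y$ be given by Lemma~\ref{lem:potential}, and set $P=I+(Y+\alpha I)^{-1}$.

Every circuit with schedule $\sff$ changes $Y$ by at most a factor $1+p$ in either direction.
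Adding multiples of $I$ and inverting preserve this property, so $\lambda_{\sff}(P)\leq p$.
By Lemma~\ref{lem:ends}, at most $D$ eigenvalues of $P$ exceed $2$, and $2\leq3e^{-4p}$.
Lemma~\ref{lem:uniform} therefore gives $\E[\mathbf{1}_{\mathrm{good}}N_{T+1}(P^\iota)]\leq1/20$.
Together with Lemma~\ref{lem:ends} and Markov's inequality, this shows that
\[N_{T+1}(P^\iota)<1,\qquad\langle\iota\bO,(P^\iota)^{-1}\iota\bO\rangle\leq480\alpha,\qquad\|MP^\iota M^\dag\|\leq100D\]
all hold with probability at least $1-\frac14-\frac1{20}-\frac1{10}-\frac1{10}=\frac12$.
For such a pair, every $(T+1)$-word satisfies $u^\dag(P^\iota)^{-1}u\preceq e\,(P^\iota)^{-1}$.
Apply~\eqref{eq:key} with $G=P^\iota$ and $\Psi=u(\ket0_{\mathrm{R}}\otimes\iota\bO)$ to get
\[\Delta_T(\theta,\theta')^2\leq100D\cdot480e\alpha\leq\varepsilon^2\]
when $c$ is small enough.

\textbf{Forward model.}
Let $\sg=(+1)^T$. By Definition~\ref{def:trans}, maximizing the left side of~\eqref{eq:confined} is a semidefinite program.
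Its dual minimizes $\tr Y_0\omega_0$ over Hermitian $Y_0,\ldots,Y_T$ that act trivially on $\mathrm{S}$ and satisfy
\[Y_T\succeq I-Q,\qquad Y_{j-1}\succeq\bV^\dag Y_j\bV.\]
The dual is strictly feasible, so it has a solution with $\tr Y_0\omega_0\leq5\alpha$.
Put $P_j=I+(Y_j+\alpha I)^{-1}$. Then $\bV P_{j-1}\bV^\dag\preceq P_j$. Since $P_T$ is admissible by Lemma~\ref{lem:ends}, so is every $P_j$.

Let $\Pi_j$ project onto the sum of the ranges of $\bV\phi(P_{j-1})\bV^\dag$ and $\phi(P_j)$.
It has rank at most $2D$, so $\E\|\iota\Pi_j\iota^\dag\|\leq4D$.
Compressing $\bV\phi(P_{j-1})\bV^\dag\preceq\phi(P_j)+4I$ by $\Pi_j$ replaces $4I$ by $4\Pi_j$.
Consequently the operators
\[G_j=P_j^\iota+4\sum_{i\leq j}\|\iota\Pi_i\iota^\dag\|\,I\]
satisfy $VG_{j-1}V^\dag\preceq G_j$. They also commute with gates.
So along any forward circuit, the expectation of $G_j^{-1}$ after $j$ queries is nonincreasing in $j$.
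By Lemma~\ref{lem:ends}, its initial value has mean at most $48\alpha$, and $\E\|MG_TM^\dag\|\leq10D+32TD\leq42TD$.
Shorter circuits can be padded with queries at the end.
Markov's inequality and~\eqref{eq:key} now give $\Delta_T^{\to}(\theta,\theta')^2\leq168TD\cdot192\alpha\leq\varepsilon^2$ with probability at least $1/2$, for small enough $c$.
\end{proof}

The first lemma finds one small subspace that nearly contains every reachable state.

\begin{lemma}\label{lem:subspace}
Suppose $\E\dB(\rho_w(\theta),\rho_w(\theta'))^2\leq\mu$ for every circuit $w$ with schedule $\sg$.
Then there are unitaries $J_\theta$ for which~\eqref{eq:confined} holds with $\alpha=4\mu D$.
\end{lemma}

\begin{proof}
Let $\omega_*$ maximize $\log\det(\mu I+\omega)$ over the compact convex set of $\omega$ with $\omega_0\xrightarrow{\sg}\omega$.
Take a circuit $w$ that reaches $\omega_*$, and let $\psi_\theta$ be its final vector on the device $\theta$.
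Some $\theta_0$ has $\E_\theta\dB(\rho_w(\theta),\rho_w(\theta_0))^2\leq\mu$.
By Uhlmann's theorem there are unitaries $J_\theta$ with $\E_\theta\|\psi_\theta-J_\theta\psi_{\theta_0}\|^2\leq\mu$.
Thus a purification of $\omega_*$ is within $\sqrt\mu$ of $J\psi_{\theta_0}$, and $\tr[(I-Q)\omega_*]\leq\mu$.

Put $\Lambda=\mu I+\omega_*$. We have $\Lambda^{-1}\omega_*\preceq I$ and $\Lambda^{-1}\omega_*\preceq\omega_*/\mu$.
Use the first bound on $Q$ and the second on $I-Q$. With first-order optimality of $\omega_*$, this gives
\[\tr\Lambda^{-1}\omega\leq\tr\Lambda^{-1}\omega_*\leq D+1\]
for every reachable $\omega$.
Finally, $\|(I-Q)\Lambda(I-Q)\|\leq2\mu$ implies $I-Q\preceq2\mu\Lambda^{-1}$. Hence $\tr[(I-Q)\omega]\leq2\mu(D+1)\leq\alpha$.
\end{proof}

The next three lemmas construct and smooth the potential. For an echo $\sff$ and $p>0$, define the cone
\[\mathcal{Y}_p=\big\{Y=Y^\dag:\ \tr Yb\leq(1+p)\tr Ya\text{ whenever }a\xrightarrow{\sff}b\big\}.\]
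It contains $I$, and its elements are positive semidefinite because $a\xrightarrow{\sff}a$.
Since $\overline{\sff}=\sff$, every $Y\in\mathcal{Y}_p$ and every circuit $w$ with schedule $\sff$ satisfy
\[(1+p)^{-1}Y\preceq w(\bV)^\dag Yw(\bV)\preceq(1+p)Y.\]

\begin{lemma}\label{lem:dual}
For every $\omega\succeq0$ and Hermitian $X$, there are $\omega',a\succeq0$ such that
\[\inf\{\tr\omega Y:\ Y\in\mathcal{Y}_p,\ Y\succeq X\}=\tr\omega'X\qquad\text{and}\qquad\omega+a\xrightarrow{\sff}\omega'+(1+p)a.\]
\end{lemma}

\begin{proof}
The infimum is a finite sublinear function $h(X)$.
By the Hahn--Banach theorem, some Hermitian $\omega'$ satisfies $\tr\omega'Z\leq h(Z)$ for all Hermitian $Z$, with equality at $Z=X$.
As $h(Z)=0$ for $Z\preceq0$, we have $\omega'\succeq0$.
For $Y\in\mathcal{Y}_p$ we have $\tr\omega'Y\leq\tr\omega Y$, so $\omega-\omega'$ lies in the dual cone of $\mathcal{Y}_p$.

By definition, $\mathcal{Y}_p$ is the dual of the convex cone $\{(1+p)a-b:a\xrightarrow{\sff}b\}$.
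That cone is closed, since the trace $p\tr a$ of an element bounds both $a$ and $b$.
Hence $\omega-\omega'=(1+p)a-b$ for some $a\xrightarrow{\sff}b$. Now~\eqref{eq:idle} gives $\omega+a\xrightarrow{\sff}\omega+b=\omega'+(1+p)a$.
\end{proof}

The operator $a$ is a catalyst that grows each time it is used. We can therefore start with so little of it that it may be omitted.

\begin{lemma}\label{lem:potential}
Suppose~\eqref{eq:confined} holds for $\sg=\sff^n$, where $(1+p)^n\geq1+1/\alpha$.
Then some $Y\in\mathcal{Y}_p$ satisfies $Y\succeq I-Q$ and $\tr\omega_0Y\leq5\alpha$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dual} to $\omega_0$ and $I-Q$. Comparing traces gives $\tr a\leq1/p$.
Let $x_j=x_0(1+p)^j$, where $x_0=p/((1+p)^n-1)\leq p\alpha$. Then $\sum_{j<n}x_j=1$.
By~\eqref{eq:idle}, each of the operators
\[\Big(\sum_{j\leq i<n}x_i\Big)\omega_0+\Big(\sum_{i<j}x_i\Big)\omega'+x_ja\qquad(j=0,\ldots,n)\]
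has an $\sff$-transition to the next one. So $\omega_0+x_0a\xrightarrow{\sff^n}\omega'+x_na$.

Purify $\omega_0+x_0a$ as $\ket0_{\mathrm{R}}\otimes\bO+\xi$, where $\xi$ is orthogonal to $\ket{0}_{\mathrm{R}}$ and $\|\xi\|^2=x_0\tr a\leq\alpha$.
Let $w$ realize the transition from this vector. By the triangle inequality and~\eqref{eq:confined},
\[\sqrt{\tr[(I-Q)\omega']}\leq\|(I-Q)w(\bV)(\ket0_{\mathrm{R}}\otimes\bO)\|+\|\xi\|\leq2\sqrt\alpha.\]
Thus the infimum in Lemma~\ref{lem:dual} is at most $4\alpha$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\sff$ be an echo, let $P$ be positive definite, and suppose $\lambda_{\sff^k}(P)\leq\lambda$ with $0<\lambda\leq1$.
Then there is $P'$ with $P\preceq P'\preceq e^{2\lambda}P$ and $\lambda_{\sff}(P')\leq2\lambda/k$.
\end{lemma}

\begin{proof}
Let $p=2\lambda/k$, so that $1+kp\geq e^\lambda$. Given $\omega\succeq0$, apply Lemma~\ref{lem:dual} with $X=P$.
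Using the resulting transition $k$ times, each with weight $1/k$ in~\eqref{eq:idle}, gives
\[\omega+a/k\xrightarrow{\sff^k}\omega'+(1+kp)\,a/k.\]
Hence $\tr P\omega'+(1+kp)\tr(Pa)/k\leq e^\lambda\tr P\omega+e^\lambda\tr(Pa)/k$, which implies $\tr P\omega'\leq e^\lambda\tr P\omega$.
The set $\{\omega\succeq0:\tr P\omega=1\}$ is compact and convex, so the minimax theorem gives
\[\inf_{Y\in\mathcal{Y}_p,\ Y\succeq P}\ \ \max_{\omega\succeq0,\ \tr P\omega=1}\tr\omega Y\leq e^\lambda<e^{2\lambda}.\]
Take for $P'$ any feasible $Y$ whose inner maximum is at most $e^{2\lambda}$.
\end{proof}

We next study the restriction to a random pair. Because of admissibility, none of the bounds depends on $|\Theta|$.

\begin{lemma}\label{lem:ends}
Let $Y\succeq0$ and $P=I+(Y+\alpha I)^{-1}$.
\begin{enumerate}
\item If $\tr\omega_0Y\leq5\alpha$, then $\E\langle\iota\bO,(P^\iota)^{-1}\iota\bO\rangle\leq48\alpha$.
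\item If $Y\succeq I-Q$, then at most $D$ eigenvalues of $P$ exceed $2$, and $\E\|MP^\iota M^\dag\|\leq10D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\phi(P)$.

\textbf{Item 1.} We have $I+F\succeq P/4$ and $P^{-1}\preceq Y+\alpha I$.
Put $z=(I+F)^{-1}\bO$ and $x=F^{1/2}z$. Then
\[\bO=z+F^{1/2}x,\qquad\|z\|^2+\|x\|^2=\langle\bO,(I+F)^{-1}\bO\rangle\leq24\alpha.\]
For the block row $Z=(I,\ \iota F^{1/2})$ we have $P^\iota=ZZ^\dag$ and $\iota\bO=Z(\iota z\oplus x)$.
So $\langle\iota\bO,(P^\iota)^{-1}\iota\bO\rangle\leq\|\iota z\|^2+\|x\|^2$, whose mean is at most $48\alpha$.

\textbf{Item 2.} Inverting $Y+\alpha I\succeq(I-Q)+\alpha Q$ gives $(I-Q)P(I-Q)\preceq2I$.
This proves the eigenvalue claim. It also gives $\tr[(I-Q)F(I-Q)]\leq2D$, since $F\preceq P$ has rank at most $D$.
Now $MM^\dag=2I$ and $M\iota Q=0$. Therefore
\[\E\|MP^\iota M^\dag\|\leq2+2\E\tr[\iota(I-Q)F(I-Q)\iota^\dag]\leq2+8D\leq10D.\qedhere\]
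\end{proof}

\begin{lemma}\label{lem:restrict}
There is an absolute constant $C\geq1$ such that all admissible $P_1,P_2$ with $t=\dist(P_1,P_2)\leq1$ satisfy $\E\dist(P_1^\iota,P_2^\iota)\leq CDt$.
\end{lemma}

\begin{proof}
Write $\chi(x)=\int\widehat\chi(y)e^{ixy}\,dy$. Duhamel's formula gives
\[\chi(P_1)-\chi(P_2)=\int iy\,\widehat\chi(y)\int_0^1e^{isyP_1}(P_1-P_2)e^{i(1-s)yP_2}\,ds\,dy.\]
Multiply by $P_1^{-1/2}$ on the left and $P_2^{-1/2}$ on the right. These commute with the adjacent exponentials.
We have $\|P_1^{-1/2}(P_1-P_2)P_2^{-1/2}\|\leq3t$ and $\|P_2^{1/2}P_1^{-1/2}\|\leq\sqrt e$. Hence
\[\phi(P_2)-\phi(P_1)\preceq C_0tP_1,\qquad C_0=5\Big(1+\int|y\widehat\chi(y)|\,dy\Big).\]
Let $\Pi$ project onto the sum of the ranges of $\phi(P_1)$ and $\phi(P_2)$.
Compressing by $\Pi$ gives $\phi(P_2)-\phi(P_1)\preceq C_0t(\phi(P_1)+4\Pi)$, and so
\[P_2^\iota-P_1^\iota\preceq C_0t\,(1+4\|\iota\Pi\iota^\dag\|)\,P_1^\iota.\]
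The same holds with the indices exchanged.
Since $\E\|\iota\Pi\iota^\dag\|\leq2\tr\Pi\leq4D$, we may take $C=17C_0$.
\end{proof}

Without controlled queries, a circuit cannot examine different times in superposition.
The following lemma shows that a few times are enough.

\begin{lemma}\label{lem:times}
Let $\mathcal{V}$ be a unitary operator with at most $q$ distinct eigenvalues, and let $t_1,\ldots,t_s$ be independent uniform integers in $[-n,n]$.
With probability at least $1-4q/s$, every power $\mathcal{V}^t$ with $|t|\leq n$ equals $\sum_{i,j}c_{ij}\mathcal{V}^{t_i+t_j}$ for some coefficients with $\sum_{i,j}|c_{ij}|\leq q^2$.
\end{lemma}

\begin{proof}
The powers of $\mathcal{V}$ span a space of dimension at most $q$.
From any $s+1$ vectors in this space, choose a basis of their span with maximum volume.
By Cramer's rule, each remaining vector is a combination of this basis with coefficients of modulus at most $1$.

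Call $t$ \emph{covered} if $\mathcal{V}^t=\sum_ic_i\mathcal{V}^{t_i}$ with $\sum_i|c_i|\leq q$.
By exchangeability, a further independent sample is uncovered with probability at most $q/(s+1)$.
So with probability at least $1-4q/s$, fewer than a quarter of the integers in $[-n,n]$ are uncovered.
Each $t$ in this interval has at least $n+1$ representations $t=t'+t''$ with $t',t''\in[-n,n]$.
In one of them both terms are covered, and we multiply the two expansions.
\end{proof}

The last lemma passes from circuits common to all devices to words chosen for each pair.

\begin{lemma}\label{lem:uniform}
Let $K=8Cd^2D$. There are an echo $\sff$ and a set of \emph{good} pairs, of probability at least $3/4$, with the following property.
Let $0<\lambda\leq1/10$, and let $P$ be positive definite with at most $D$ eigenvalues above $3e^{-4\lambda}$. Then
\begin{equation}\label{eq:uniform}
\lambda_{\sff}(P)\leq\lambda\quad\Longrightarrow\quad\E\big[\mathbf{1}_{\mathrm{good}}\,N_{T+1}(P^\iota)\big]\leq K\lambda.
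\end{equation}
The length of $\sff$ is at most $(drm)^{O(m)}T^{1+1/m}$ in the two-way model and $4(T+1)$ in the controlled model.
\end{lemma}

\begin{proof}
\textbf{A single gate.} Suppose $P$ is admissible and has displacement at most $\lambda$ under the empty schedule.
The average of $WP^\iota W^\dag$ over the $d^2$ Weyl operators $W$ on $\mathrm{S}$ commutes with all gates.
Its distance from $P^\iota$ is at most $\sum_W\dist(P^\iota,(WPW^\dag)^\iota)$.
By~\eqref{eq:Nlip} and Lemma~\ref{lem:restrict},
\begin{equation}\label{eq:base}
\E N_1(P^\iota)\leq2Cd^2D\lambda.
\end{equation}

\textbf{Good pairs in the two-way model.}
Put
\[B=\lceil(T+1)^{1/m}\rceil,\qquad q=(2dr)^2,\qquad s=16qm,\qquad k=8Bq^2s^2.\]
The map $\mathcal{V}(Z)=V^{-1}ZV$ has at most $q$ distinct eigenvalues.
For each $\ell=1,\ldots,m$, sample times as in Lemma~\ref{lem:times} with $n=B^\ell$, and let $\mathcal{T}_\ell$ be the set of their pairwise sums.
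Call a pair good if the conclusion of that lemma holds for all $\ell$.
Each pair is good with probability at least $3/4$, so we can fix times for which at least $3/4$ of the pairs are good.
Note that $|\mathcal{T}_\ell|\leq s^2$ and $\mathcal{T}_\ell\subseteq[-2B^\ell,2B^\ell]$.

We claim that for every good pair and every positive definite $G$,
\begin{equation}\label{eq:scales}
N_{B^\ell}(G)\leq2Bq^2\sum_{t\in\mathcal{T}_\ell}N_{B^{\ell-1}}(V^tGV^{-t}).
\end{equation}
We may assume that every term of the sum is less than $1$.
Consider the seminorm $\eta(u)=\|G^{-1/2}(Gu-uG)G^{-1/2}\|$.
For unitary $u$, the operator inside the norm is $Z-(Z^\dag)^{-1}$ with $Z=G^{1/2}uG^{-1/2}$.
A singular value decomposition of $Z$ gives
\[\eta(u)=2\sinh\big(\tfrac12\dist(G,u^\dag Gu)\big).\]
So $\eta(u)$ is at least this distance, and at most twice the distance when the latter is below $1$.

A $B^\ell$-word is a product of $B$ factors $V^{-\tau}uV^\tau$, where $u$ is a $B^{\ell-1}$-word and $|\tau|\leq B^\ell$.
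Each factor is a linear combination of the operators $V^{-t}uV^t$ for $t\in\mathcal{T}_\ell$, with coefficients of total modulus at most $q^2$.
Its seminorm is therefore at most $2q^2\max_tN_{B^{\ell-1}}(V^tGV^{-t})$.
The triangle inequality for $\dist$ over the $B$ factors proves~\eqref{eq:scales}.

\textbf{The echo.}
Let $[t]$ denote $|t|$ copies of the sign of $t$. Let $\sff_0$ be empty.
Let $\se_\ell$ be the concatenation of the schedules $[t]\,\sff_{\ell-1}\,[-t]$ over $t\in\mathcal{T}_\ell$, and set $\sff_\ell=(\se_\ell\overline{\se}_\ell)^k$.
Then
\[|\sff_\ell|\leq16q^2s^4B\,(|\sff_{\ell-1}|+4B^\ell),\]
so $|\sff_m|\leq8(16q^2s^4)^mB^{m+1}\leq(drm)^{O(m)}T^{1+1/m}$.
If $w$ has schedule $\sff_{\ell-1}$ and $t\in\mathcal{T}_\ell$, then $\bV^{-t}w(\bV)\bV^t$ is realized with schedule $\se_\ell\overline{\se}_\ell$ by using identity gates everywhere else.
Hence, for every positive definite $P'$,
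\begin{equation}\label{eq:shift}
\lambda_{\sff_{\ell-1}}(\bV^tP'\bV^{-t})\leq\lambda_{\se_\ell\overline{\se}_\ell}(P').
\end{equation}

\textbf{Induction.}
We prove~\eqref{eq:uniform} with $\sff_\ell$ and $B^\ell$ in place of $\sff$ and $T+1$, for all allowed $P$ and $\lambda$.
The case $\ell=0$ follows from~\eqref{eq:base}.
For $\ell\geq1$, Lemma~\ref{lem:smooth} gives $P'$ with $P\preceq P'\preceq e^{2\lambda}P$ and $\lambda_{\se_\ell\overline{\se}_\ell}(P')\leq\lambda'\coloneqq2\lambda/k$.
At most $D$ eigenvalues of $P'$ exceed $3e^{-2\lambda}\leq3e^{-4\lambda'}$.
By~\eqref{eq:shift}, the induction hypothesis applies to each $\bV^tP'\bV^{-t}$ with parameter $\lambda'$.
Combining it with~\eqref{eq:Nlip}, Lemma~\ref{lem:restrict} and~\eqref{eq:scales} gives
\[\E\big[\mathbf{1}_{\mathrm{good}}N_{B^\ell}(P^\iota)\big]\leq4CD\lambda+2Bq^2s^2\cdot K\lambda'\leq\frac{K\lambda}{2}+\frac{K\lambda}{2}.\]
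As $B^m\geq T+1$, the echo $\sff=\sff_m$ has the required property.

\textbf{The controlled model.}
Declare all pairs good, and let $\sff=(+1,-1)^k$ with $k=2(T+1)$.
Lemma~\ref{lem:smooth} gives an admissible $P'$ with $\dist(P,P')\leq2\lambda$ and $\lambda_{(+1,-1)}(P')\leq2\lambda/k$.
Here $b\xrightarrow{(-1)}b$ for every $b\succeq0$, by passing through $\ketbra00_{\mathrm{S}}\otimes\tr_{\mathrm{S}}b$, in which the control is off.
Thus $\dist(P',\bV^\dag P'\bV)\leq2\lambda/k$. The displacement under the empty schedule is also at most $2\lambda/k$.
A $(T+1)$-word is a product of $T+1$ gates and at most $2T$ factors $V^{\pm1}$.
By~\eqref{eq:Nlip},~\eqref{eq:base} and Lemma~\ref{lem:restrict},
\[\E N_{T+1}(P^\iota)\leq4CD\lambda+(T+1)(2d^2+2)CD\cdot\frac{2\lambda}{k}\leq K\lambda.\qedhere\]
\end{proof}

\appendix

\section{Selecting a low-rank state in Bures distance}

This appendix supplies the statistical step of Theorem~\ref{thm:learn}. It combines two known results with minimum distance estimation~\cite{Yat85}.

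\begin{lemma}\label{lem:select}
Let $\rho_1,\ldots,\rho_N$ be known states and $\rho$ an unknown state, all of rank at most $D$. Let $0<\beta\leq2$ and $0<\delta<1/2$.
There is a measurement on
\[O\big(\beta^{-2}\,(\log(N/\delta)+D^2\log(4/\beta))\big)\]
copies of $\rho$ that always returns an index $i$.
If $\min_j\dB(\rho,\rho_j)\leq\beta/100$, then $\dB(\rho,\rho_i)\leq\beta/4$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Local test; {\cite{CWZ24}}, and {\cite[Theorem 3.3]{CYZ25}} with input dimension $1$]\label{lem:local}
Consider a task whose correct answers depend only on a state $\rho$ of rank at most $D$.
Suppose one measurement solves it with probability at least $1-\delta$ from $n$ copies of any purification of $\rho$ with a $D$-dimensional purifying space.
Then some measurement does so from $n$ copies of $\rho$.
\end{lemma}

\begin{lemma}[Classical shadows~\cite{HKP20}]\label{lem:shadows}
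The expectations of $k$ given rank-one projectors in an unknown state can all be estimated to within $\zeta$, with probability at least $1-\delta$, from $O(\log(k/\delta)/\zeta^2)$ copies.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
By Lemma~\ref{lem:local}, we may assume that we have copies of a purification $\psi$ of $\rho$.
Fix a purification of each $\rho_j$ and apply to it every element of a $\beta/100$-net of the unitaries on the purifying space.
This gives a list of at most $N(4/\beta)^{O(D^2)}$ vectors.
By the promise and Uhlmann's theorem, some listed vector $v^*$ is within $\beta/50$ of $\psi$.

For each pair of listed states, take a rank-one projector that distinguishes them optimally.
Estimate the expectations of all these projectors in $\psi$ to within $\beta/50$ using Lemma~\ref{lem:shadows}.
Choose the listed vector $\widehat v$ whose largest discrepancy from these estimates is smallest, and return the index of the state that it purifies.

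The largest discrepancy of $v^*$ is at most $\beta/25$, so the same is true of $\widehat v$.
The projector for this pair then gives $\frac12\|\ketbra{\widehat v}{\widehat v}-\ketbra{v^*}{v^*}\|_1\leq2\beta/25$.
For pure states, the Bures distance is at most $\sqrt2$ times this quantity.
Tracing out the purifying space gives $\dB(\rho,\rho_i)\leq\beta/50+2\sqrt2\,\beta/25\leq\beta/4$.
\end{proof}

\end{document}
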